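# A sharp lower bound on overfitting in transformation models for time-to-event data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen, Barrett, Paga and Perez-Vicente measured overfitting in survival analysis by the log-likelihood per sample that fitted parameters gain over the true ones, and computed this gain for the Cox model with the replica method. We ask how far it can be reduced by changing the model. We consider linear transformation models, fitted by rank likelihood to $N$ samples with $p\approx\zeta N$ covariates, where $0<\zeta<1$. For uncensored data and uninformative i.i.d. sub-Gaussian covariates, we prove that the gain is asymptotically at least $\frac12\log[1/(1-\zeta)]$. This holds for every lower semicontinuous noise density, with no convexity assumption. For Gaussian covariates the bound is attained by Gaussian noise, at every fixed association strength, so it is the smallest worst-case overfitting in the class. For log-concave noise and uninformative Gaussian covariates we also prove a finite-sample version that allows censoring, and show that without censoring every non-Gaussian model, including that of Cox, overfits strictly more.

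## Contents

1. Introduction
2. Overfitting in transformation models
3. Residuals that uninformative covariates can produce
4. Asymptotic analysis of overfitting
5. Log-concave models and applications
6. Discussion

References

Appendix A: One step of the simulation
Appendix B: Upper bound for the Gaussian model
Appendix C: Strict inequality for other log-concave models

## 1. Introduction

A survival study records, for each of $N$ patients, a vector $z_i\in\mathbb R^p$ of covariates and an event time $t_i$. Many regression models for such data can be written as

$$\log\Lambda(t_i)=\varepsilon_i-\beta\cdot z_i/\sqrt p. \tag{1}$$

Here $\Lambda$ is an unknown increasing function, and the $\varepsilon_i$ are independent draws from a density $f$. The choice $f(x)=\exp(x-e^x)$ gives the Cox model [2], and the logistic density gives proportional odds. Gaussian $f$ gives the log-normal model with a free time scale, which we call the Gaussian model. Adding a frailty to the Cox model convolves $f$ with a further distribution, and can make it multimodal.

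When $\zeta=p/N$ is not small, the fitted coefficients explain the sample better than the true ones. Coolen et al. [1] took the difference in log-likelihood per sample, written $-E$, as their measure of overfitting. They formulated a replica theory for general time-to-event models and worked it out for the Cox model. They found a phase transition at $\zeta=1$ and, within a variational approximation, a value of $E$ that does not depend on the strength of the true associations.

Later replica calculations covered regularisation, generalised linear models and censoring [3–5]. Gaussian comparison inequalities have been applied to the Cox model, under additional convergence assumptions [6], and to penalised piecewise exponential models [7]. For logistic regression the likelihood ratio has been analysed in the proportional regime [8] and in finite samples [9, 10]. The rigorous results in this list concern particular convex problems. They do not say whether another choice of $f$ could overfit much less.

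We answer this question. Let

$$F(\zeta)=\tfrac12\log\frac1{1-\zeta},$$

which is the classical value of $-E$ for least squares regression with unknown variance. We fit (1) by the likelihood of the observed order of events, and obtain the following results.

- For uncensored data and uninformative i.i.d. sub-Gaussian covariates, every lower semicontinuous $f$ gives $-E\ge F(\zeta)$ asymptotically (Theorem 1).
- For uncensored data and Gaussian covariates with any fixed association strength, the bound persists up to an explicit correction, if $f$ has finite variance and entropy and $\zeta$ exceeds an explicit threshold (Theorem 2). The Gaussian model has $-E\to F(\zeta)$ for all $\zeta\in(0,1)$ and all association strengths (Theorem 3).
- For log-concave $f$ and uninformative Gaussian covariates, a version of the bound holds at finite $N$, with any right censoring that is independent of the covariates (Theorem 4). Without censoring, the asymptotic inequality is strict unless $f$ is Gaussian (Theorem 5).

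There are two obstacles. First, for general $f$ the likelihood need not be concave, so replica symmetry cannot be assumed and convex duality is unavailable. Second, $f$ may vanish or decay very fast, so that a single badly fitted patient can cancel the gain from all the others.

Our approach is to construct a good fit directly. We move the residuals along a diffusion whose drift and noise are both supplied by successive blocks of covariates. The number of covariates consumed is determined by a relative entropy. We then remove the remaining outliers with Kashin's theorem, and use the freedom in $\Lambda$ to convert all of this entropy into likelihood. The finite-sample result comes from a separate argument, based on an isoperimetric inequality on the sphere.

The idea of describing fitted values by a controlled diffusion is taken from work on projection pursuit with Gaussian data, by Montanari and Zhou [12] and by Huang, Sellke and Sun [13]. The use of fresh blocks of coordinates goes back at least to Kim and Roche [14]. Montanari and Zhou [11] also gave a feasibility criterion for unit-norm projections, in terms of relative entropy and $\chi^2$ divergence. The criterion derived here leaves the norm free, involves entropy only, allows non-Gaussian covariates and has a sharp constant.

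## 2. Overfitting in transformation models

### 2.1 Definitions

The data follow (1) with $\beta=\beta^\star$, with $\Lambda$ an increasing bijection of $(0,\infty)$, and with noise independent of the covariates. We always assume that $f$ is lower semicontinuous. This includes all continuous densities and, after a change on a null set, all log-concave ones. There is no censoring until Section 5. The association strength $S=|\beta^\star|/\sqrt p$ is fixed.

The $N\times p$ covariate matrix has columns $u_1,\dots,u_p$, and $V\subset\mathbb R^N$ is their span. Its entries are independent draws from a fixed sub-Gaussian law with mean zero and variance one. We speak of *Gaussian covariates* when this law is Gaussian.

Unless stated otherwise, $N\to\infty$ with $p/N\to\zeta\in(0,1)$. We write "w.h.p." for "with probability tending to one", and $o_P(1)$ for a term that tends to zero in probability. Brackets $\langle\cdot\rangle$ denote expectation, $H$ is differential entropy, and $W_2$ is the quadratic Wasserstein distance. The letter $G$ denotes standard Gaussian variables or vectors, and $\Phi$ is the standard Gaussian distribution function.

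### 2.2 A rank-based measure of overfitting

With $\Lambda$ unrestricted, the joint density of the event times is unbounded. We eliminate $\Lambda$ in the standard way, by using the probability of the observed ordering [15]. Let $A\subset\mathbb R^N$ be the cone of vectors whose entries are ordered like $(t_1,\dots,t_N)$. For $\eta\in\mathbb R^N$ put

$$Q(\eta)=\int_A dx\prod_{i=1}^N f(x_i-\eta_i),\qquad \varphi(\eta)=\frac{Q(\eta)}{Q(0)},\qquad Q(0)=\frac1{N!}. \tag{2}$$

The rank likelihood of $\beta$ is $Q(\eta)$ at $\eta_i=-\beta\cdot z_i/\sqrt p$. For the Cox model it is exactly the partial likelihood. With $\eta^\star$ corresponding to $\beta^\star$, the measure of [1] becomes

$$E_N=\inf_{\eta\in V}\frac1N\log\frac{Q(\eta^\star)}{Q(\eta)}. \tag{3}$$

Larger $-E_N$ means more overfitting. Adding a constant to all entries of $\eta$ leaves $Q$ unchanged. Hence $E_N$ is invariant under invertible affine changes of the covariates, and our results extend to the correlated covariates obtained in this way.

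## 3. Residuals that uninformative covariates can produce

### 3.1 Conversion to a diffusion problem

Let $(X,Y)$ be a pair of real random variables such that $\langle X^2\rangle<\infty$, $Y$ is bounded, and $Y$ has a conditional density $\nu_x$ given $X=x$. We assume

$$\tfrac12\log(2\pi eT)-H(Y|X)<F(\zeta),\qquad T=\langle(X-Y)^2\rangle. \tag{4}$$

Our aim is to turn a sample of $X$ into a sample of $Y$ by subtracting a vector in $V$.

For $0\le s<T$, let $\bar y(x,r,s)$ be the mean of $y$ under the density proportional to

$$\nu_x(y)\exp\Big[\frac{(y-x)^2}{2T}-\frac{(y-r)^2}{2(T-s)}\Big].$$

Define the drift $b(x,r,s)=(\bar y-r)/(T-s)$ and, with $B$ an independent Brownian motion, the process

$$dR_s=b(X,R_s,s)\,ds+dB_s,\qquad R_0=X.$$

This is Föllmer's process [16]. It is a Brownian bridge from $X$ to an endpoint with conditional density $\nu_X$. Given $X=x$, its mean action $\frac12\int\langle b^2\rangle ds$ equals the relative entropy of $\nu_x$ with respect to $\mathcal N(x,T)$. Averaging over $X$ gives

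$$\tfrac12\int_0^T\langle b(X,R_s,s)^2\rangle\,ds=\tfrac12\log(2\pi eT)-H(Y|X)<F(\zeta). \tag{5}$$

We next discretise time. We have

$$\partial_r\bar y=\frac{\mathrm{Var}(y)}{T-s},\qquad \partial_s\bar y=-\frac{\mathrm{Cov}(y,(y-r)^2)}{2(T-s)^2}.$$

Since $Y$ is bounded, on any interval $[0,T']$ with $T'<T$ it follows that $|\partial_rb|\le C$ and $|b|+|\partial_sb|\le C(1+|r|)$, uniformly in $x$. With $\tau=T'/M$ and $b_j=b(\cdot,\cdot,j\tau)$, the Euler scheme

$$R^{j+1}=R^j+\tau b_j(X,R^j)+\sqrt\tau\,G_j,\qquad R^0=X, \tag{6}$$

therefore converges in mean square as $M\to\infty$, uniformly over the grid.

Fix $\delta>0$. Choose $T'$ close to $T$, then $M$ large, and then numbers $J_j$ slightly larger than $\langle b_j(X,R^j)^2\rangle$. These averages are bounded uniformly in $j$ and $M$. By (5) and $e^{-2F(\zeta)}=1-\zeta$, we can arrange that $\tau J_j<1$ and

$$W_2(R^M,Y)<\delta,\qquad \prod_{j=0}^{M-1}(1-\tau J_j)>1-\zeta. \tag{7}$$

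All these quantities stay fixed as $N\to\infty$.

### 3.2 Simulation of the diffusion by the covariates

Define $1-\zeta_j=\prod_{l<j}(1-\tau J_l)$ and $p_j=\lfloor\zeta_jN\rfloor$. By (7), $p_M\le p$ for large $N$. Step $j$ will use the $n=p_{j+1}-p_j$ columns with $p_j<\mu\le p_{j+1}$, where $n/N\to\tau(1-\zeta_j)J_j$.

Let $x\in\mathbb R^N$ be an i.i.d. sample of $X$, independent of the covariates. Starting from $r^0=x$, we construct vectors $r^j\in x+V$ that depend only on $x$, the first $p_j$ columns and auxiliary randomness. They will satisfy, in probability,

$$\frac1N\sum_i\psi(x_i,r_i^j)\to\langle\psi(X,R^j)\rangle,\qquad \frac{|r^j|^2}N\to\langle(R^j)^2\rangle. \tag{8}$$

Here $\psi$ is any bounded measurable function that is Lipschitz in its second argument, uniformly in the first. For $j=0$ this is the law of large numbers. The two limits together give uniform integrability of the squared entries. By truncation, the first limit then also holds for $\psi=b_j^2$ and $\psi=(r+\tau b_j)^2$.

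Suppose (8) holds for $j$. Let $\Pi$ be the projector onto the orthogonal complement of the first $p_j$ columns, and put

$$\sigma_j^2=\frac{\tau}{1-\zeta_j},\qquad m_i=\frac{\tau}{\sigma_j}\,b_j(x_i,r^j_i),\qquad a=\frac{\Pi m}{\sqrt n}.$$

Since $|m|^2/n\to\langle b_j^2\rangle/J_j<1$, we have $|a|\le1$ w.h.p. (If not, set $r^{j+1}=r^j$.) With new independent Gaussians $G_\mu$, define

$$c_\mu=a\cdot u_\mu+\sqrt{1-|a|^2}\,G_\mu,\qquad r^{j+1}=r^j+\sigma_j\Big[(I-\Pi)m+\frac1{\sqrt n}\sum_\mu c_\mu\Pi u_\mu\Big], \tag{9}$$

where $\mu$ runs over the new block. The increment lies in the span of the first $p_{j+1}$ columns. Given the past, $\langle c_\mu\Pi u_\mu\rangle=a$, so (9) can be written as

$$r_i^{j+1}=r_i^j+\tau b_j(x_i,r_i^j)+\sigma_jw_i,\qquad w=\frac1{\sqrt n}\sum_\mu(c_\mu\Pi u_\mu-a). \tag{10}$$

The drift is exactly that of (6). In Appendix A we show that, in empirical averages, the $w_i$ act as independent Gaussians of variance $1-\zeta_j$. This proves (8) for $j+1$.

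The projector $\Pi$ explains the form of $F$. Columns that have already been used cancel a fraction $\zeta_j$ of the new noise, so each step needs fewer columns by the factor $1-\zeta_j$. Without this saving the available entropy would be $\zeta/2$.

### 3.3 From mean square to uniform approximation

By (8), the empirical law of $r^M$ converges in $W_2$ to the law of $R^M$. Draw an i.i.d. sample of $Y$, and arrange it into a vector $y$ ordered like $r^M$. Sorting gives the optimal coupling on the line, so (7) implies $|r^M-y|\le2\delta\sqrt N$ w.h.p.

Kashin's theorem, in its version for sub-Gaussian matrices [17], states that w.h.p. every $v\perp V$ obeys $|v|\le K\|v\|_1/\sqrt N$. The constant $K$ depends only on $\zeta$ and the law of the entries. By duality,

$$\min_{\xi\in V}\|r^M-y-\xi\|_\infty=\max_{v\perp V,\ \|v\|_1\le1}v\cdot(r^M-y)\le2K\delta.$$

Since $\delta$ was arbitrary, we have proved the following.

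**Proposition.** *Let $(X,Y)$ be as in Section 3.1 and satisfy (4). Let $x$ be an i.i.d. sample of $X$, independent of the covariates. For every $d>0$ there are w.h.p. a vector $\xi\in V$ and a rearrangement $y$ of an i.i.d. sample of $Y$ such that $\|x-\xi-y\|_\infty\le d$.*

## 4. Asymptotic analysis of overfitting

### 4.1 From residuals to the rank likelihood

For small $d>0$ define

$$\tilde g(y)=\mathbf 1_{|y|\le1/d}\,\min\Big\{\frac1d,\ \inf_{|s|\le2d}f(y+s)\Big\},\qquad \alpha_d=\int\tilde g,\qquad g=\tilde g/\alpha_d.$$

By lower semicontinuity $\tilde g$ increases to $f$ as $d\downarrow0$, so $\alpha_d\to1$. The density $g$ is bounded and compactly supported, and hence has finite entropy.

Suppose that $h\in A$ has i.i.d. entries with a density $q$ of finite variance and entropy. Suppose also that $\|h-\eta-y\|_\infty\le d$, where $y$ is a rearranged i.i.d. sample from $g$.

Divide the line into cells of length $d$, and let $n_l$ be the number of entries of $h$ in cell $l$. The points of $A$ whose entries lie in the same cells as those of $h$ form a set of volume $d^N/\prod_l n_l!$. On this set the $i$th factor in (2) is at least $\alpha_dg(y_i)$. Therefore

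$$\varphi(\eta)\ge\frac{N!}{\prod_ln_l!}\,(d\alpha_d)^N\prod_ig(y_i).$$

Merging all but finitely many cells can only decrease the multinomial coefficient. Stirling's formula and the law of large numbers then show that its exponential growth rate is at least the Shannon entropy of the cell probabilities. By Jensen's inequality this entropy is at least $H(q)-\log d$. We obtain

$$\frac1N\log\varphi(\eta)\ge H(q)-H(g)+\log\alpha_d-o_P(1). \tag{11}$$

### 4.2 The bound in the absence of associations

Let $\beta^\star=0$, so that $-NE_N=\sup_V\log\varphi$. Take $Y\sim g$ and $X=Y+\sigma G$, with $G$ independent of $Y$. The difference $\lambda=H(X)-H(Y)$ increases continuously from $0$ to $\infty$ with $\sigma$, so we can give it any value in $(0,F(\zeta))$. We have $T=\sigma^2$ and

$$H(Y|X)=H(Y)+\tfrac12\log(2\pi e\sigma^2)-H(X).$$

The left-hand side of (4) thus equals $\lambda$, and (4) holds.

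Apply to each $\varepsilon_i$ the quantile transformation that gives it the law of $X$. The resulting vector $h$ lies in $A$ almost surely and is independent of the covariates. The Proposition, with $x=h$, supplies $\eta\in V$ to which (11) applies. This gives $-E_N\ge\lambda+\log\alpha_d-o_P(1)$. Letting $\lambda\uparrow F(\zeta)$ and $d\downarrow0$ proves our main result.

**Theorem 1.** *For every lower semicontinuous density $f$, i.i.d. sub-Gaussian covariates, uncensored data and $\beta^\star=0$,*

$$-E_N\ \ge\ \tfrac12\log\frac1{1-\zeta}-o_P(1).$$

### 4.3 Arbitrary association strength

Now let the covariates be Gaussian and $S\ge0$. Assume that $f$ has finite variance $v_f$ and finite entropy, and define

$$k=\frac{e^{2H(f)}}{2\pi e\,v_f}\in(0,1].$$

The value $k=1$ corresponds to Gaussian $f$. After a rotation of the covariates, $\eta^\star=Su_1$, and the other $p-1$ columns are independent of $(u_1,\varepsilon)$.

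We first bound the likelihood of the true parameters. Let $q$ be the density of $\eta_i^\star+\varepsilon_i$, and put $L=\prod_if(\varepsilon_i)/q(\eta^\star_i+\varepsilon_i)$. This is the density of the law of $(\eta^\star,\eta^\star+\varepsilon)$ relative to the product of its marginals. Under the product law the ordering is uniform and independent of $\eta^\star$, so $\varphi(\eta^\star)$ has mean one. Under the true law, therefore, $\langle\varphi(\eta^\star)/L\rangle\le1$. Markov's inequality and the law of large numbers give

$$\frac1N\log\varphi(\eta^\star)\le H(q)-H(f)+o_P(1). \tag{12}$$

We also need a form of Talagrand's transport inequality [18]. Write a variable with a density, finite variance and finite entropy $H$ as $\Gamma(G)$, with $\Gamma$ increasing. Integration by parts and Jensen's inequality give

$$\langle G\Gamma(G)\rangle=\int\Phi'\,d\Gamma\ge\langle\Gamma'(G)\rangle\ge e^{\langle\log\Gamma'(G)\rangle}=\frac{e^H}{\sqrt{2\pi e}}, \tag{13}$$

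with equality throughout only if $\Gamma$ is affine.

Let $\Gamma_f$ and $\Gamma_g$ be these maps for $f$ and $g$. Take jointly Gaussian $G,G'$ with correlation $t\in(0,1)$, and for $\rho>0$ set

$$\varepsilon=\Gamma_f(G),\qquad Y=\Gamma_g(G'),\qquad X=\rho(\varepsilon-\langle\varepsilon\rangle)+\langle Y\rangle.$$

Both maps are injective, so $H(Y|X)=H(g)+\frac12\log(1-t^2)$.

As $d\downarrow0$ we have $W_2(g,f)\to0$, so $\Gamma_g(G')\to\Gamma_f(G')$ in mean square. Also $H(g)\to H(f)$ by dominated convergence, because $|\tilde g\log\tilde g|\le f\log_+f+y^2f+e^{-y^2}$. Finally, the Hermite expansion of $\Gamma_f$ and (13) give

$$\mathrm{Cov}(\Gamma_f(G),\Gamma_f(G'))\ge t\langle G\Gamma_f(G)\rangle^2\ge tkv_f.$$

Hence (4) holds for all small $d$ whenever

$$k(1-t^2)>(1-\zeta)(\rho^2+1-2\rho kt).$$

With the choice $t=(1-\zeta)\rho$ this condition becomes

$$\rho^2<\frac{k-(1-\zeta)}{(1-\zeta)[1-k(1-\zeta)]}, \tag{14}$$

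which also ensures $t^2<1-\zeta$.

Apply the Proposition to $x_i=\rho(\varepsilon_i-\langle\varepsilon\rangle)+\langle Y\rangle$ and the last $p-1$ columns. Put $h=\rho\eta^\star+x$ and $\eta=\rho\eta^\star+\xi\in V$. Then $h\in A$, its entries have entropy $H(q)+\log\rho$, and $h-\eta=x-\xi$. Combining (11) and (12) gives

$$-E_N\ge\log\rho+H(f)-H(g)+\log\alpha_d-o_P(1).$$

We let $d\downarrow0$, and then let $\rho$ approach its limit in (14).

**Theorem 2.** *Let the covariates be Gaussian and the data uncensored. Let $f$ be lower semicontinuous with finite variance and entropy. For every fixed $S\ge0$ and $1-k<\zeta<1$,*

$$-E_N\ \ge\ F(\zeta)-\tfrac12\log\frac{1-k(1-\zeta)}{k-(1-\zeta)}-o_P(1).$$

The correction stays bounded as $\zeta\to1$, so none of these models avoids the divergence at $\zeta=1$. For the Cox model $k=3e^{1+2C_{\rm E}}/\pi^3\approx0.834$, with $C_{\rm E}$ Euler's constant, and the correction tends to about $0.091$.

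### 4.4 The Gaussian model

For Gaussian $f$ the correction in Theorem 2 vanishes. The matching upper bound is proved in Appendix B.

**Theorem 3.** *For Gaussian $f$, Gaussian covariates, uncensored data and every fixed $S\ge0$, we have $-E_N\to F(\zeta)$ in probability.*

Theorems 1 and 3 solve a minimax problem. With Gaussian covariates, the smallest asymptotic overfitting that a model of the form (1) can guarantee across all association strengths is exactly $F(\zeta)$. They also show that $F(\zeta)$ in (4) cannot be replaced by any larger number. The independence of $E$ from $S$, which [1] obtained variationally for the Cox model, holds exactly for the Gaussian model.

## 5. Log-concave models and applications

### 5.1 A tilted Gaussian measure

In this section $f$ is log-concave, the covariates are Gaussian and $\beta^\star=0$. We now allow $A$ to be any nonempty cone defined by inequalities of the form $x_i<x_j$. We require that $A$ be independent of the covariates, and we condition on it.

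For right-censored data with distinct event times, one imposes $x_i<x_j$ whenever $i$ has an event while $j$ is still at risk. In the Cox model $Q$ is then again the partial likelihood [15]. Stratified data are covered in the same way. We retain the definitions of $Q$, $\varphi$ and $E_N$, and write $D=-\log Q(0)$. Since $Q\le1$, no fit can gain more than $D$. For unstratified data with $N_e$ events, $D\ge\log N_e!$.

The function $\varphi$ is bounded and continuous, and it is log-concave by Prékopa's theorem. *Its average over every sphere centred at the origin equals one.* Indeed, if $\xi$ is uniform on such a sphere, then $\varepsilon+\xi$ is exchangeable and all its orderings are equally likely.

Let $\gamma_\sigma=\mathcal N(0,\sigma^2I)$. It follows that $\mu_\sigma=\varphi\gamma_\sigma$ is a log-concave probability measure, under which $|\xi|^2/\sigma^2$ still has the $\chi^2_N$ law. The logarithm of a log-concave density on $\mathbb R^N$ has variance at most $N$ under that density [19]. Since $|\xi|^2/2\sigma^2$ has variance $N/2$, we find

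$$\mathrm{Var}_{\mu_\sigma}(\log\varphi)\le\big(\sqrt N+\sqrt{N/2}\big)^2\le3N. \tag{15}$$

The mean $I_\sigma=\int\varphi\log\varphi\,d\gamma_\sigma$ is continuous in $\sigma$ and tends to $0$ as $\sigma\to0$. As $\sigma\to\infty$ we have $\varphi(\sigma G)\to\mathbf 1_A(G)/Q(0)$ almost surely, so $I_\sigma\to D$. For any $0<a<D-1$ we can therefore choose $\sigma$ with $I_\sigma=a+1$.

Now consider

$$\pi_\sigma(s)=e^s\,\gamma_\sigma\{\log\varphi\ge s\}.$$

This is the density of $\log\varphi(\xi)$ minus an independent unit exponential variable, when $\xi\sim\mu_\sigma$. Its mean is $a$, and by (15) its variance is at most $4N$. It is log-concave in $s$, again by Prékopa's theorem.

Any density on the line has supremum at least $(12\,\mathrm{Var})^{-1/2}$. A log-concave one takes at least $1/e$ of this supremum at its mean [20]. Hence

$$\gamma_\sigma\{\log\varphi\ge a\}\ge\frac{e^{-a-1}}{7\sqrt N}. \tag{16}$$

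### 5.2 A finite-sample bound with censoring

The set $\{\log\varphi\ge a\}$ is closed and convex, and excludes the origin. Its radial projection $\Omega$ onto the unit sphere is therefore convex and lies in an open hemisphere. The normalised area of $\Omega$ is at least the right-hand side of (16). If $V$ meets $\Omega$, then $-NE_N\ge a$.

We use the quermassintegral inequality of Chen and Sun [21, Proposition 3.3]. By the integral-geometric meaning of the quermassintegrals [22, Proposition 7], it states the following. *Among $C^2$ convex bodies of given area in a hemisphere, a cap is the least likely to meet a uniformly random subspace of given dimension.* (For dimension one this is trivial.) The inequality extends to $\Omega$ by approximation from inside.

The cap $\{v:v_1\ge c\}$ meets $V$ exactly when $U\ge c^2$, where $U$ is the squared length of the projection of the first unit vector onto $V$. The variable $U$ has the law $\mathrm{Beta}(p/2,(N-p)/2)$. The normalised area of the cap is at most

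$$\sqrt{\frac{N-1}{2\pi}}\int_c^1\frac sc\,(1-s^2)^{(N-3)/2}ds=\frac{(1-c^2)^{(N-1)/2}}{c\sqrt{2\pi(N-1)}}.$$

Thus $V$ meets a cap with the area of $\Omega$ whenever

$$\frac{(1-U)^{(N-1)/2}}{\sqrt{2\pi(N-1)U}}\le\frac{e^{-a-1}}{7\sqrt N}.$$

We take logarithms, and use $N\le2(N-1)$ and $1+\log(7/\sqrt\pi)<3$.

**Theorem 4.** *Let $f$ be log-concave, the covariates Gaussian and $\beta^\star=0$. Let the order constraints defining $A$ be independent of the covariates. For all $1\le p<N$ and $0<a<D-1$, conditionally on $A$,*

$$\mathrm{Prob}(-NE_N\ge a)\ \ge\ \mathrm{Prob}\Big(\frac{N-1}2\log\frac1{1-U}+\frac12\log U-3\ge a\Big),$$

*where $U\sim\mathrm{Beta}(p/2,(N-p)/2)$.*

For comparison, in least squares regression with Gaussian errors of unknown variance, the null log-likelihood ratio has exactly the law of $\frac N2\log[1/(1-U)]$. At fixed $\zeta$ the two expressions differ by a term that is bounded in probability, although each is of order $N$. Censoring enters Theorem 4 only through the ceiling $D$.

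### 5.3 Uniqueness of the optimal model

Inequality (13) is strict for non-Gaussian laws. In Appendix C we convert this slack into additional likelihood.

**Theorem 5.** *Let $f$ be log-concave and not Gaussian, the covariates Gaussian, the data uncensored and $\beta^\star=0$. For every $\zeta\in(0,1)$ there is $\kappa>0$, depending on $f$ and $\zeta$, such that $-E_N\ge F(\zeta)+\kappa$ w.h.p.*

This applies to the Cox model and to the proportional odds model.

### 5.4 Applications

Goodness of fit is often reported through the generalised $R^2$ of Cox and Snell [24], which at $\beta^\star=0$ equals $1-e^{2E_N}$. Under the assumptions of Theorem 1, pure noise therefore produces an apparent $R^2$ of at least $p/N-o_P(1)$, whatever the noise density. At $\zeta=1/2$, the ratio that [1] proposes as a practical target, the log-likelihood gain is asymptotically at least $2\log2\approx1.39$ times the classical value $p/2$.

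Theorem 4 also limits the classical likelihood ratio test. Under its assumptions, suppose that $p/N^{2/3}\to\infty$ and $D\ge p$. The test rejects $\beta=0$ when $-2NE_N$ exceeds a fixed quantile of $\chi^2_p$, which is $p+O(\sqrt p)$. Since $NU=p+O_P(\sqrt p)$,

$$(N-1)\log\frac1{1-U}+\log U\ge p+(1-o_P(1))\frac{p^2}{2N}-O_P(\sqrt p).$$

Here $p^2/N\gg\sqrt p$. The test thus rejects a true null hypothesis w.h.p., at every fixed nominal level and for every log-concave $f$. The same scale $p\sim N^{2/3}$ was identified for logistic regression in [9]; see also [10].

## 6. Discussion

The replica theory of [1] predicts how much a given survival model overfits. We have determined how little a transformation model can overfit. For Gaussian covariates and uncensored data, the best worst-case value is $\frac12\log[1/(1-\zeta)]$. Heavy tails, frailties and multimodal noise cannot reduce it. Among log-concave densities only the Gaussian attains it.

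The reason can be read from Section 4.2. A model with a free time scale can explain the observed spread of event times equally well with or without a Gaussian risk score. Uninformative covariates can imitate such a score, as long as its mutual information with the outcome stays below $F(\zeta)$ per patient. All of this information is then counted as likelihood.

The results concern the measure (3) for unpenalised maximum rank likelihood. They do not bound the estimation error of penalised or bias-corrected estimators. We have not shown that the correction in Theorem 2 is optimal for non-Gaussian $f$. It also remains open whether Theorems 4 and 5 extend to densities that are not log-concave.

## Appendix A. One step of the simulation

We prove that (10) carries (8) from $j$ to $j+1$.

*The diagonal of $\Pi$.* We claim that, in probability,

$$\frac1N\sum_i|\Pi_{ii}-(1-\zeta_j)|\to0. \tag{A1}$$

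For $j=0$ this is trivial. Otherwise restrict the covariate matrix to its first $p_j$ columns. Let $z$ be its first row and $Z$ the matrix of the remaining rows. Then

$$\Pi_{11}=\big[1+z\cdot(Z^{\sf T}Z)^{-1}z\big]^{-1}.$$

By the Bai–Yin and Marchenko–Pastur theorems [25], w.h.p. the inverse exists and has norm $O(1/N)$, and its trace tends to $\zeta_j/(1-\zeta_j)$. Given $Z$, the quadratic form has this trace as its mean and has variance $O(1/N)$. So $\Pi_{11}\to1-\zeta_j$ in probability. The $\Pi_{ii}$ are bounded and identically distributed, and (A1) follows.

*The covariance of $w$.* From now on we condition on the past, with $|a|\le1$. Let $\kappa_4$ be the fourth cumulant of the covariate entries. Expanding fourth moments gives

$$\langle c_\mu^2u_\mu u_\mu^{\sf T}\rangle=I+2aa^{\sf T}+\kappa_4\,\mathrm{diag}(a_i^2).$$

Since $\Pi a=a$, the vector $w$ has mean zero and covariance

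$$\Sigma=\Pi+aa^{\sf T}+\kappa_4\,\Pi\,\mathrm{diag}(a_i^2)\,\Pi.$$

The trace norm of $\Sigma-\Pi$ is at most $1+|\kappa_4|$. Hence (A1) also holds for $\Sigma$, and Cauchy–Schwarz gives $\sum_{i,l}|\Sigma_{il}|=O(N^{3/2})$.

*Empirical averages.* By smoothing in the second argument, we may assume that $\psi$ has three uniformly bounded derivatives in that argument. Put $\tilde r_i=r_i^j+\tau b_j(x_i,r_i^j)$ and $\psi_i=\psi(x_i,\tilde r_i+\sigma_jw_i)$.

Both $c_\mu$ and $(\Pi u_\mu)_i$ are linear forms of norm at most one in independent sub-Gaussian variables. Their product therefore has a uniformly bounded third absolute moment. The summands in $w$ are independent. By Lindeberg's replacement argument, replacing $w$ by a Gaussian vector with covariance $\Sigma$ changes each $\langle\psi_i\rangle$ and $\langle\psi_i\psi_l\rangle$ by $O(n^{-1/2})$, uniformly in $i$ and $l$.

For Gaussian $w$ we have $|\mathrm{Cov}(\psi_i,\psi_l)|\le C|\Sigma_{il}|$. The conditional variance of $N^{-1}\sum_i\psi_i$ is thus $O(N^{-1/2})$. By (A1) and $\sigma_j^2(1-\zeta_j)=\tau$, its conditional mean is

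$$\frac1N\sum_i\tilde\psi(x_i,r_i^j)+o_P(1),\qquad \tilde\psi(x,r)=\big\langle\psi\big(x,\,r+\tau b_j(x,r)+\sqrt\tau G\big)\big\rangle.$$

The function $\tilde\psi$ is admissible in (8). The first limit in (8) for $j+1$ follows.

*Second moments.* The conditional mean of $|r^{j+1}|^2/N$ is $(|\tilde r|^2+\sigma_j^2\,\mathrm{tr}\,\Sigma)/N$, which tends in probability to $\langle(R^{j+1})^2\rangle$. The limit just proved, applied to truncations of $r^2$, gives $|r^{j+1}|^2/N\ge\langle(R^{j+1})^2\rangle-o_P(1)$. The negative part of the deviation from $\langle(R^{j+1})^2\rangle$ is thus bounded and tends to zero. The conditional mean of the positive part then tends to zero as well. This gives the second limit in (8).

## Appendix B. Upper bound for the Gaussian model

By shifting and rescaling we may take $f$ standard Gaussian. As in Section 4.3, write $\eta^\star=Su$ with $u=u_1$. Let $\Pi$ project onto the orthogonal complement of the other columns, so that $\Pi$ is independent of $(u,A)$.

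Group the patients into fixed disjoint pairs. If $u$ orders a pair $(i,l)$ differently from the event times, that pair contributes at least $(u_i-u_l)^2/2$ to the squared distance from $u$ to $A$. These contributions are i.i.d. with positive mean, and the same is true for $-u$. So there is $c>0$ such that w.h.p.

$$\mathrm{dist}(\pm u,A)\ge c\sqrt N,\qquad |u|\le2\sqrt N. \tag{B1}$$

Let $\mathcal C$ be the set of unit vectors of the form $x-su$, with $x\in A$ and $s\in\mathbb R$. By (B1) each has $|su|\le2/c$ and $|x|\le1+2/c$. The projection of $G$ onto the closure of $A$ has mean squared length $\sum_{i\le N}1/i$ [23]. Hence $\langle\sup_{v\in\mathcal C}G\cdot v\rangle=O(\sqrt{\log N})$. By Sudakov's inequality, $\mathcal C$ has a net of polynomial size at every fixed precision.

For a fixed unit vector $v$, the Beta variable $|\Pi v|^2$ concentrates exponentially at $1-\zeta$. A union bound over the net shows that, for any fixed $0<\theta<\sqrt{1-\zeta}$, w.h.p. $|\Pi v|\ge\theta$ on all of $\mathcal C$.

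Write $\eta\in V$ as $su+\xi$ with $\Pi\xi=0$. Then $|x-\eta|\ge\theta|x-su|$ for all $x\in A$. Inserting this in (2) and rescaling the cone $A$ gives

$$Q(\eta)\le\theta^{-N}Q(\theta su). \tag{B2}$$

It remains to control the function $\ell(s)=\log Q(su)$ of one variable. By (B1),

$$Q(su)\le\mathrm{Prob}\big(|G|\ge c|s|\sqrt N\big)\le2^{N/2}e^{-c^2s^2N/4}.$$

For large $N$ and $|s|>N$ this is less than $Q(0)$, so $\ell$ has a maximiser $\hat s\in[-N,N]$. The function $\ell(s)+s^2|u|^2/2$ is the logarithm of a Laplace transform, and hence convex. Therefore $\ell(s)\ge\ell(\hat s)-2$ for $|s-\hat s|\le N^{-1/2}$, and

$$e^{\ell(\hat s)-\ell(S)}\le\frac{e^2\sqrt N}2\int_{-N-1}^{N+1}e^{\ell(s)-\ell(S)}\,ds.$$

The integrand is a likelihood ratio and has mean one. By Markov's inequality, $\ell(\hat s)-\ell(S)\le2\log N$ w.h.p. Together with (B2) this gives $-E_N\le-\log\theta+o_P(1)$. Letting $\theta\uparrow\sqrt{1-\zeta}$ completes the proof of Theorem 3.

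## Appendix C. Strict inequality for other log-concave models

Consider first a single patient. Let $h=\varepsilon+\xi$, with $\varepsilon\sim f$ and an independent $\xi\sim\mathcal N(0,\sigma^2)$. The mutual information of $\xi$ and $h$ is $\lambda(\sigma)=H(h)-H(f)$. It increases strictly and continuously from $0$ to $\infty$.

Let $\Gamma_h$ be the increasing map that sends $G$ to the conditional law of $\xi$ given $h$. With $G$ independent of $h$, put $c(\sigma)=\langle G\Gamma_h(G)\rangle/\sigma$. Inequality (13), followed by Jensen's inequality over $h$, gives

$$c(\sigma)\ge\frac{e^{H(\xi|h)}}{\sigma\sqrt{2\pi e}}=e^{-\lambda(\sigma)}.$$

Equality would require the conditional density, which is proportional to $e^{-\xi^2/2\sigma^2}f(h-\xi)$, to be Gaussian. Since $f$ is not Gaussian, the inequality is strict.

Let $q_\sigma$ be the density of $h$, and $\Psi_{\sigma,h}$ the conditional distribution function of $\xi$. The first identity in (13) gives

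$$\sigma c(\sigma)=\iint dh\,dx\ q_\sigma(h)\,\Phi'\big(\Phi^{-1}(\Psi_{\sigma,h}(x))\big).$$

The integrand is nonnegative and continuous in $\sigma$, so $c$ is lower semicontinuous by Fatou's lemma. Taking $\sigma$ slightly above the solution of $\lambda(\sigma)=F(\zeta)$, we therefore obtain

$$\lambda(\sigma)>F(\zeta),\qquad c(\sigma)^2>1-\zeta. \tag{C1}$$

Now take $N$ independent copies $(\xi_i,h_i)$. By symmetry, the quantity $I_\sigma$ of Section 5.1 is the mutual information between the vector $\xi$ and the ordering of $h$. The $\xi_i$ are independent, so $I_\sigma$ is at least $N$ times the mutual information between $\xi_1$ and the rank of $h_1$. This rank, divided by $N$, converges to a strictly increasing function of $h_1$. Mutual information is lower semicontinuous under weak convergence, and so

$$\liminf_{N\to\infty}I_\sigma/N\ge\lambda(\sigma). \tag{C2}$$

Fix the observed cone $A$. Draw the vector $h$ conditioned on $h\in A$, draw an independent Gaussian vector $G$, and set $\xi_i=\Gamma_{h_i}(G_i)$. By Bayes' rule $\xi$ has law $\mu_\sigma$. The conditioning only sorts the i.i.d. pairs $(h_i,G_i)$, so the law of large numbers gives

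$$G\cdot\xi/N\to\sigma c(\sigma),\qquad |\xi|^2/N\to\sigma^2.$$

Choose $\lambda'$ strictly between $F(\zeta)$ and $\lambda(\sigma)$. By (15) and (C2), w.h.p. $\xi$ lies in the set

$$\{\eta:\ \log\varphi(\eta)\ge N\lambda',\ |\eta|\le2\sigma\sqrt N\}.$$

This set is compact and convex and excludes the origin, so it generates a closed convex cone $\mathcal K$. When $\xi\in\mathcal K$, the projection of $G$ onto $\mathcal K$ has length at least $G\cdot\xi/|\xi|$. The mean squared length of this projection, which is the statistical dimension $\Delta(\mathcal K)$, is therefore at least $N(c(\sigma)^2-o(1))$.

The kinematic theorem of [23] states that a uniformly random $p$-dimensional subspace shares a ray with a closed convex cone $\mathcal K$ w.h.p. if $(\Delta(\mathcal K)+p-N)/\sqrt N\to\infty$. By (C1) this condition holds. Thus w.h.p. $V$ contains a vector with $\log\varphi\ge N\lambda'$, which proves Theorem 5 with $\kappa=\lambda'-F(\zeta)$.
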